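# Sharp growth rates for BFGS updates on sampled directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive gradient sampling algorithm of Curtis and Que builds its Hessian approximation from safeguarded BFGS updates along sampled directions. The known bound on the logarithm of its condition number is linear in the number $m$ of sample points. We determine the true worst-case growth when the points are drawn independently and uniformly from a ball about the current iterate in $\mathbb R^n$. For fixed safeguard constants, $n\to\infty$ and $m\gg\sqrt n\log n$, the logarithm is at most an explicit multiple of $m/\sqrt n$ with high probability. Examples show that the multiple is optimal and that convexity exactly halves it. The order $m/\sqrt n$ is attained even by smooth strongly convex functions with condition number arbitrarily close to one. On these functions the safeguard itself causes the growth: without it, the expected condition number is polynomial in $m$ and $n$.

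**Keywords:** non-smooth optimization; gradient sampling; sampled quasi-Newton methods; condition number; products of random matrices

**AMS Subject Classifications:** 65K05; 90C53; 90C30; 60B20

## 1. Introduction

The adaptive gradient sampling (AGS) algorithm of Curtis and Que [4] equips the gradient sampling method [3] with a variable metric. In its limited-memory BFGS (LBFGS) variant, the metric is rebuilt at each iterate $x$ from pairs $(s,y)$. Here $x+s$ is a sample point within distance $\epsilon$ of $x$, and $y=\nabla f(x+s)-\nabla f(x)$. A pair is skipped unless

$$s^Ty\ge\gamma\epsilon^2\quad\text{and}\quad\|y\|^2\le\sigma\epsilon^2. \tag{1}$$

By [4, Theorem 3.3], the matrix $H_m$ built from $m$ pairs satisfies

$$\log\operatorname{cond}(H_m)\le m\log\bigl(2+2\sigma/\gamma^2\bigr)+O(\log m).$$

The recommended sample size is $m=2n$, so this bound on the condition number is exponential in the dimension. Three questions arise.

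1. The bound holds for every configuration of points. How far can it be improved when the points are random?
2. Does convexity or smoothness of $f$ permit a further improvement?
3. Both safeguarded and unsafeguarded updates are tested in [4]. Does (1) actually give the better conditioned matrix?

We answer these questions for points drawn independently and uniformly about the current iterate, with $0<\gamma<\sqrt\sigma$ fixed and $n\to\infty$. Let $\tau:=\sqrt{\sigma/\gamma^2-1}$. If $m/(\sqrt n\log n)\to\infty$, then the best bound on $\log\operatorname{cond}(H_m)$ that holds with high probability for every objective is, to leading order,

$$2\tau\sqrt{\frac2\pi}\,\frac m{\sqrt n}\quad\text{for locally Lipschitz }f,\qquad \tau\sqrt{\frac2\pi}\,\frac m{\sqrt n}\quad\text{for convex }f.$$

For $m=2n$, the bound $e^{O(n)}$ can thus be improved to $e^{O(\sqrt n)}$ and no further. Polynomial conditioning can be guaranteed only for $m=O(\sqrt n\log n)$.

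The convex constant is approached by smooth strongly convex functions whose Hessian bounds do not depend on $n$. For all such functions, we show that accepting every pair gives $\log\operatorname{cond}(H_m)=O(m/n+\log n)$ with high probability, and that the order $m/n$ cannot in general be lowered. Hence, at $m=2n$, switching the safeguard on can raise the condition number from polynomial to $e^{c\sqrt n}$. Removing it is not a general remedy, however. At the minimizer of MAXQ, the first test problem in [4], unsafeguarded updates with $m=2n$ give a condition number of at least $e^{n/(3\log n)}$ with high probability.

Section 2 describes the updates and relates their conditioning to a product of random projections. Sections 3 and 4 contain the matching upper and lower bounds, with consequences for AGS and for cautious updating. Section 5 treats unsafeguarded updates, and Section 6 concludes.

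The closest earlier results are deterministic upper bounds that are at least exponential in the memory. Besides [4], these include the trace and determinant argument of Liu and Nocedal [13] and its adaptation to sampled LBFGS by Berahas *et al.* [2]. See also [5] and the recent bound for a two-sided skipping rule in [10]. Random BFGS updates are known to converge when $y=As$ for a fixed $A\succ0$ [6], and local convergence is known for updates that use Hessian information [8,12]. Those results do not cover gradient differences over a fixed radius, for which we know of no earlier lower bound that holds with high probability. Our upper bounds start from the mean-square identity for oblique projections used by Lorenz *et al.* [14] for the Kaczmarz method. The proof of Theorem 5.2 expands the logarithm of a suitable norm, a standard device in stochastic stability [7].

## 2. Update description

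Let $f:\mathbb R^n\to\mathbb R$, $n\ge4$, be locally Lipschitz and differentiable at $x$. Let $s_1,\dots,s_m$ be independent and uniform in the ball of radius $\epsilon$. The vectors $y_j:=\nabla f(x+s_j)-\nabla f(x)$ exist with probability one. Fix $\mu>0$ and set $W_0:=\mu^{-1}I$. If the $j$th pair is accepted, set

$$W_j:=V_j^TW_{j-1}V_j+\frac{s_js_j^T}{s_j^Ty_j},\qquad V_j:=I-\frac{y_js_j^T}{s_j^Ty_j}. \tag{2}$$

Otherwise set $V_j:=I$ and $W_j:=W_{j-1}$. Let $H_m:=W_m^{-1}$. The *safeguarded* update accepts exactly the pairs that satisfy (1). The *unsafeguarded* update accepts all pairs with $s^Ty>0$.

AGS forms this matrix whenever it renews its whole sample, and also in every iteration until its iterate or radius first changes. We assume that it processes the points in order of generation.

Replacing $f$ by $\epsilon^{-2}f(x+\epsilon\,\cdot)$ changes neither (1) nor (2), so we take $x=0$ and $\epsilon=1$. For a sample $s$, write $r:=\|s\|$ and $u:=s/r$. For an accepted pair, let

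$$z:=\frac{y}{u^Ty},\qquad w:=z-u.$$

Then $V=I-zu^T$, $u^Tw=0$ and $u^TV=0$. Under (1), $\|z\|^2\le\sigma/\gamma^2$, so $\|w\|\le\tau$. For a unit vector $v$ and $\xi:=u^Tv$,

$$\|Vv\|^2=1-2\xi\,z^Tv+\xi^2\|z\|^2, \tag{3a}$$

$$\|V^Tv\|^2=1-\xi^2+(w^Tv)^2. \tag{3b}$$

The direction $u$ is uniform on the sphere and independent of $r$. We use the following standard facts (see [1] for the tail bound). The density of $\xi$ is at most $\sqrt n$, and

$$\mathbb E\xi^2=\frac1n,\quad c_n:=\mathbb E|\xi|\sim\sqrt{\frac2{\pi n}},\quad \mathbb E\frac{\xi^2}{1-\xi^2}=\frac1{n-3},\quad \mathbb P(|\xi|\ge\delta)\le2e^{-n\delta^2/2}. \tag{4}$$

In asymptotic statements $n\to\infty$, and $f$ and $m$ may depend on $n$. *With high probability* means with probability tending to one. A bound with $o(1)$ holds with high probability if it does so whenever $o(1)$ is replaced by a fixed positive number.

**Lemma 2.1.** *Suppose that every accepted pair satisfies $\|s\|^2\le b_1s^Ty$ and $\|y\|^2\le b_2s^Ty$. Then*

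$$\operatorname{cond}(H_m)\ge\frac{\|V_1\cdots V_m\|^2}{\max\{1,\mu b_1\}}. \tag{5}$$

*If also $\mathbb E\|Vv\|^2\le\rho$ for every unit vector $v$, then*

$$\mathbb E\operatorname{cond}(H_m)\le(\mu+mb_2)\Bigl(\frac{n\rho^m}{\mu}+b_1\sum_{j=0}^{m-1}\rho^j\Bigr). \tag{6}$$

*Proof.* By (2),

$$W_m\succeq\mu^{-1}(V_1\cdots V_m)^T(V_1\cdots V_m). \tag{7}$$

If no pair is accepted, then $W_m=\mu^{-1}I$. Otherwise the last accepted pair has $W_my=s$, so

$$\lambda_{\min}(W_m)\le \frac{s^Ty}{\|y\|^2}\le\frac{\|s\|^2}{s^Ty}\le b_1.$$

This proves (5).

The direct form of the BFGS update gives $H_j\preceq H_{j-1}+y_jy_j^T/s_j^Ty_j$ for an accepted pair. Thus $\lambda_{\max}(H_m)\le\mu+mb_2$. If $\mathbb EW_{j-1}\preceq cI$, then independence and (4) give $\mathbb EW_j\preceq(\rho c+b_1/n)I$. Induction and $\lambda_{\max}(W_m)\le\operatorname{tr}W_m$ yield (6). ∎

## 3. Upper bounds for safeguarded updates

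The middle term of (3a) is positive when $s^Tv$ and $y^Tv$ have opposite signs. For convex $f$, this cannot happen at both a point and its mirror image.

**Lemma 3.1.** *Let $\theta=1$ if $f$ is convex and $\theta=2$ otherwise. For the safeguarded update and every unit vector $v$,*

$$\mathbb E\|Vv\|^2\le1+\theta\tau c_n+\frac{\tau^2+3}{n}.$$

*Proof.* Let $S$ be the set of accepted $s$ with $(s^Tv)(y^Tv)<0$. Accepted pairs have $|z^Tv|\le|\xi|+\tau$, so (3a) gives

$$\mathbb E\|Vv\|^2\le1+2\,\mathbb E\bigl[(\xi^2+\tau|\xi|)\mathbf 1_S\bigr]+\frac{1+\tau^2}{n}. \tag{8}$$

Dropping the indicator proves the case $\theta=2$.

Now let $f$ be convex, and put $s':=s-2(s^Tv)v$. If both $s$ and $s'$ were in $S$, then

$$(y(s)-y(s'))^T(s-s')=2(s^Tv)(y(s)^Tv)+2(s'^Tv)(y(s')^Tv)<0,$$

contrary to monotonicity of the gradient. The reflection preserves both the law of $s$ and the value of $|\xi|$. The expectation on the right of (8) is therefore at most $\frac12(1/n+\tau c_n)$. ∎

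**Theorem 3.2.** *With $\theta$ as in Lemma 3.1, the safeguarded update satisfies*

$$\mathbb E\operatorname{cond}(H_m)\le\Bigl(\mu+\frac{m\sigma}{\gamma}\Bigr)\Bigl(\frac n\mu+\frac m\gamma\Bigr)\exp\Bigl(\theta\tau c_nm+\frac{(\tau^2+3)m}{n}\Bigr).$$

*In particular, if $m/(\sqrt n\log n)\to\infty$, then with high probability*

$$\log\operatorname{cond}(H_m)\le(\theta\tau+o(1))\sqrt{\frac2\pi}\,\frac m{\sqrt n}.$$

*Proof.* Apply (6) with $b_1=1/\gamma$, $b_2=\sigma/\gamma$ and Lemma 3.1. The second claim follows from Markov's inequality, since $\log(mn)=o(m/\sqrt n)$. ∎

## 4. Lower bounds for safeguarded updates

We say that $f\in C^2$ *has condition number at most $\kappa$* if $lI\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$ for some $l>0$ and $L\le\kappa l$. Our main result is that neither constant in Theorem 3.2 can be reduced.

**Theorem 4.1.** *Fix $\tau_0\in(0,\tau)$ and suppose that $m/(\sqrt n\log n)\to\infty$. There are functions $f_1,f_2$ on $\mathbb R^n$, independent of $m$, such that the safeguarded update for $f_\theta$, $\theta\in\{1,2\}$, satisfies*

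$$\log\operatorname{cond}(H_m)\ge(\theta\tau_0-o(1))\sqrt{\frac2\pi}\,\frac m{\sqrt n}$$

*with high probability. The function $f_2$ is the minimum of three strongly convex quadratics. The function $f_1$ is $C^\infty$ and strongly convex, with Hessian bounds independent of $n$. For $\tau_0\le\frac12$, its condition number is at most $(1+8\tau_0)/(1-\tau_0)$.*

### 4.1 A criterion for growth

Growth of an expectation could be due to rare samples, so the calculation of Section 3 cannot simply be reversed. Instead, we use symmetry about an axis to compare the matrix product with a product of independent scalars.

Fix a unit vector $e$ and write $u=te+\sqrt{1-t^2}\,\omega$. The vector $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $(r,t)$. Define the band

$$T_n:=\{s:\ 1-n^{-2/3}\le r\le1,\ |t|\le n^{-1/3}\}.$$

By (4) and $\mathbb P(r\le c)=c^n$, we have $\mathbb P(s\notin T_n)\le3\exp(-n^{1/3}/2)$. This subsection applies to any acceptance rule with the following properties.

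**Assumption 4.2.** *For $s\in T_n$, acceptance depends only on $(r,t)$. For accepted $s\in T_n$, the vector $z$ lies in $\operatorname{span}\{e,\omega\}$, and $z_e:=e^Tz$ is a function of $(r,t)$ with $|z_e|\le K$, where $K$ is independent of $n$. Finally,*

$$\lambda_n:=-\mathbb E\bigl[tz_e\,;\ s\in T_n\text{ and }s\text{ is accepted}\bigr]\quad\text{satisfies}\quad\sqrt n\,\lambda_n\to\Lambda>0.$$

We first treat products of at most $2n$ factors.

**Lemma 4.3.** *Let Assumption 4.2 hold, and let $N\le2n$ satisfy $N/(\sqrt n\log n)\to\infty$. Put $P:=V_1\cdots V_N$, fix $\delta\in(0,1)$, and let $v$ be a deterministic unit vector. With high probability, uniformly in $v$,*

$$e^TPe\ge\exp((1-\delta)N\lambda_n),\qquad\|P^Te\|\le n^{1/3}e^TPe, \tag{9}$$

*and*

$$\|P^Tv\|\ge\exp((1-\delta)N\lambda_n). \tag{10}$$

*Proof.* Let $\tilde V_j=V_j$ if $s_j\in T_n$, and $\tilde V_j=I$ otherwise. With high probability all $N$ samples lie in $T_n$. Reversing their order does not change their law, so we may take $P=\tilde V_N\cdots\tilde V_1$.

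For an accepted sample in $T_n$, define

$$A:=1-tz_e,\quad B:=-z_e\sqrt{1-t^2},\quad C:=-\frac{At}{\sqrt{1-t^2}},\quad D:=A.$$

For any other sample, set $(A,B,C,D):=(1,0,0,0)$. These scalars are independent of $\omega$. Using $u^Tz=1$, we find for $M\in\mathbb R$ and $\zeta\perp e$ that

$$\tilde V(Me+\zeta)=(AM+B\omega^T\zeta)e+(I-D\omega\omega^T)\zeta+CM\omega. \tag{11}$$

For large $n$ we have $|A-1|\le Kn^{-1/3}\le\frac12$. Also $\mathbb E(A-1)=\lambda_n$ and $\mathbb E(A-1)^2\le K^2/n$. Taylor expansion gives, for large $n$,

$$\mathbb E\log A=\lambda_n+O(1/n),\qquad\operatorname{Var}\log A=O(1/n),\qquad\mathbb EA^{-2}\le1-\lambda_n. \tag{12}$$

For a deterministic starting vector $M_0e+\zeta_0$ with $\zeta_0\perp e$, define $M_j$ and $\zeta_j\perp e$ by

$$\tilde V_j\cdots\tilde V_1(M_0e+\zeta_0)=A_1\cdots A_j\,(M_je+\zeta_j).$$

By (11), $M_j=M_{j-1}+(B_j/A_j)\omega_j^T\zeta_{j-1}$, so $\mathbb EM_j=M_0$. The cross terms in $M_j^2$ and $\|\zeta_j\|^2$ are odd in $\omega_j$ and have mean zero. Moreover, $B^2/A^2\le4K^2$, $C^2/A^2\le2t^2$ and $\|I-D\omega\omega^T\|\le1$. With $c:=4K^2/((n-1)\lambda_n)=O(n^{-1/2})$, it follows that

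$$\begin{aligned}
\mathbb EM_j^2&\le\mathbb EM_{j-1}^2+c\lambda_n\,\mathbb E\|\zeta_{j-1}\|^2,\\
\mathbb E\|\zeta_j\|^2&\le(1-\lambda_n)\mathbb E\|\zeta_{j-1}\|^2+\tfrac2n\,\mathbb EM_{j-1}^2.
\end{aligned}$$

Thus $\mathbb E(M_j^2+c\|\zeta_j\|^2)$ grows by a factor of at most $1+2c/n$ per step, and

$$\mathbb EM_N^2\le\exp(4c)\,(M_0^2+c\|\zeta_0\|^2). \tag{13}$$

Write $P^Te=A_1\cdots A_N\,\phi$, so that $M_N$ is the inner product of $\phi$ with the starting vector. Starting from $e$ shows that $e^T\phi$ has mean one and variance $O(n^{-1/2})$. Summing (13) over an orthonormal basis containing $e$ gives $\mathbb E\|\phi\|^2=O(\sqrt n)$. Hence $e^T\phi\ge\frac12$ and $\|\phi\|\le\frac12n^{1/3}$ with high probability. By (12), $\sum_j\log A_j$ has mean $(1+o(1))N\lambda_n\to\infty$ and bounded variance. This proves (9).

For (10), write $Pe=he+q$ with $q\perp e$. The density bound in Section 2 gives $\min_j|t_j|\ge n^{-2}$ with high probability. By (9), $h>1$ with high probability, and then some $\tilde V_j$ differs from $I$. For the last such $j$ we have $u_j^TPe=0$, so $\|q\|\ge|t_j|h$. Thus $\|q\|\ge n^{-2}h$ with high probability.

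Condition on values of $(h,\|q\|)$ with $h>1$ and $\|q\|\ge n^{-2}h$. By (11), the law of $Pe$ is invariant under orthogonal maps fixing $e$. The direction of $q$ is therefore conditionally uniform in $e^\perp$. Let $v_\perp$ be the component of $v$ in $e^\perp$. There are two cases.

*Case 1.* If $\|q\|\|v_\perp\|\le n^{-3}h$, then $\|v_\perp\|\le1/n$, and $|v^TPe|\ge h/2$.

*Case 2.* Otherwise the conditional density of $v^TPe$ is at most $n^{7/2}/h$. Hence $|v^TPe|\ge n^{-4}h$ except with probability at most $2n^{-1/2}$.

Therefore $\|P^Tv\|\ge n^{-4}h$ with high probability. Since $\log n=o(N\lambda_n)$, applying (9) with $\delta/2$ proves (10). ∎

To pass to longer products, we use the fact that a transposed update can rarely shorten a vector by much.

**Lemma 4.4.** *If Assumption 4.2 holds and $m/(\sqrt n\log n)\to\infty$, then with high probability*

$$\log\|V_1\cdots V_m\|\ge(\Lambda-o(1))\,m/\sqrt n.$$

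*Proof.* Fix $\delta\in(0,1)$ and a unit vector $v_0$, and set $v_j:=V_j^Tv_{j-1}$. Let $\xi_j:=u_j^Tv_{j-1}/\|v_{j-1}\|$. By (3b),

$$\|v_j\|^2\ge(1-\xi_j^2)\|v_{j-1}\|^2,$$

so these vectors are non-zero almost surely. By (4), the non-negative variable $Z:=-\frac12\sum_j\log(1-\xi_j^2)$ has mean $O(m/n)$.

Split $\{1,\dots,m\}$ into consecutive blocks with lengths between $\min\{m,n\}$ and $2\min\{m,n\}$. Say that a block of length $N$ fails if it multiplies $\|v_j\|$ by less than $\exp((1-\delta)N\lambda_n)$. Each block is independent of the vector entering it. Since Lemma 4.3 holds for every admissible sequence of lengths, the failure probabilities tend to zero uniformly. The total length $F$ of the failed blocks therefore has mean $o(m)$. Finally,

$$\log\|V_1\cdots V_m\|\ge\log\|v_m\|\ge(1-\delta)\lambda_n(m-F)-Z.$$

Markov's inequality for $F$ and $Z$ completes the proof. ∎

### 4.2 The examples

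*Proof of Theorem 4.1.* Set $a:=\sqrt{\sigma/(1+\tau_0^2)}$, so that $a>\gamma$. The non-convex example is

$$f_2(s):=a\Bigl(\tfrac12\|s\|^2-\tau_0\max\{|e^Ts|-\tfrac1n,\,0\}\Bigr).$$

It is the minimum of three quadratics with Hessian $aI$, and it is smooth near the origin.

For the convex example, choose a convex $C^\infty$ function $\Psi$ with $\Psi'=0$ on $(-\infty,0]$, $\Psi'=1$ on $[\frac14,\infty)$ and $\Psi''\le5$. Let $\beta:=\min\{1,1/(2\tau_0)\}$, and define

$$q(s):=\frac{e^Ts}{\beta}+\frac{\|s\|^2}2,\qquad f_1(s):=a\Bigl(\frac{1-\tau_0\beta}{2}\|s\|^2+\tau_0\beta\,\Psi(q(s))\Bigr). \tag{14}$$

Then

$$a^{-1}\nabla^2f_1=\bigl(1-\tau_0\beta+\tau_0\beta\Psi'(q)\bigr)I+\tau_0\beta\,\Psi''(q)\nabla q\nabla q^T.$$

We have $\|\nabla q\|^2=\beta^{-2}+2q$, which is at most $\beta^{-2}+\frac12$ wherever $\Psi''(q)\ne0$. Consequently

$$a(1-\tau_0\beta)I\preceq\nabla^2f_1\preceq a(1+8\tau_0/\beta)I.$$

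This gives the stated properties of $f_1$.

Both functions have zero gradient at the origin. For large $n$ we have $q\ge\frac14$ on $T_n$. On this band, therefore, both functions give $y=a(s+be)$ almost everywhere, where

$$b=\tau_0\ \text{ for }f_1,\qquad b=-\tau_0\operatorname{sign}(t)\,\mathbf 1_{\{|rt|>1/n\}}\ \text{ for }f_2.$$

Uniformly on $T_n$,

$$s^Ty=a+o(1),\qquad\|y\|^2=a^2(r^2+2brt+b^2),\qquad z_e=\frac{rt+b}{r+bt}=b+O(n^{-1/3}).$$

The first test in (1) thus holds throughout $T_n$ for large $n$. The structural conditions of Assumption 4.2 hold as well, and

$$\lambda_n=-\mathbb E[bt\,;\ s\in T_n\text{ and }s\text{ is accepted}]+O(n^{-5/6}).$$

For $f_2$ we have $bt\le0$, so $\|y\|^2\le\sigma$ and the whole band is accepted. Also $-bt=\tau_0|t|$ unless $|t|\le2/n$. Hence $\Lambda=\tau_0\sqrt{2/\pi}$.

For $f_1$ the second test in (1) reads $2\tau_0rt\le1-r^2$. It accepts every point of the band with $t\le0$, and any accepted point of the band with $t>0$ has $t=O(n^{-2/3})$. Hence $\Lambda=\frac12\tau_0\sqrt{2/\pi}$.

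Lemma 4.4 and (5) now give both lower bounds. ∎

Every secant pair of $f_1$ has positive curvature. However, the safeguard keeps essentially only the pairs with $e^Ts<0<e^Ty$, and together these imitate negative curvature along $e$. This example is tuned to the threshold $\sigma$. The example $f_2$ needs no tuning: its proof works whenever $\gamma<a$ and $\sigma\ge a^2(1+\tau_0^2)$.

### 4.3 Consequences

The same effect occurs for the cautious rule, which goes back to Li and Fukushima [11] and is used for sampled LBFGS in [2].

**Corollary 4.5.** *Replace (1) by the test $s^Ty>\gamma\|s\|^2$, and suppose that $m/(\sqrt n\log n)\to\infty$. For every $\kappa>1$ there are $c>0$ and $C^\infty$ functions with condition number at most $\kappa$ for which $\log\operatorname{cond}(H_m)\ge cm/\sqrt n$ with high probability.*

*Proof.* Let $\varphi$ be $C^\infty$ with compact support in $(0,\infty)$, and equal to $r^{-2}$ on $[\frac12,1]$. Take

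$$f(s):=\gamma\bigl(\tfrac12\|s\|^2+\tau_0(e^Ts)\varphi(\|s\|)\bigr).$$

The Hessian of $(e^Ts)\varphi(\|s\|)$ is $\varphi'(eu^T+ue^T)+t\bigl(r\varphi''uu^T+\varphi'(I-uu^T)\bigr)$, whose norm is bounded independently of $n$. So $f$ has condition number at most $\kappa$ for a small fixed $\tau_0>0$.

On $T_n$ we have $y=\gamma(s+\tau_0r^{-2}(e-2tu))$ and $s^Ty=\gamma(r^2-\tau_0t/r)$. A point of the band is accepted exactly when $t<0$, and $z_e=\tau_0+O(n^{-1/3})$. Assumption 4.2 holds with $\Lambda=\frac12\tau_0\sqrt{2/\pi}$. Apply Lemma 4.4 and (5). ∎

The growth also affects the steps of AGS [4, Algorithm 2.1]. Each iteration adds $\bar p$ sample points, keeps at most $p$, and chooses $\mu$ in a fixed interval $[\underline\mu,\bar\mu]\subset(0,\infty)$. The direction is $d=-Wg$, where $g$ is a convex combination of gradients from the sampling ball. The radius is reduced if $\min\{\|d\|^2,d^THd\}\le\nu\epsilon^2$. Otherwise the algorithm backtracks to satisfy

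$$f(x+\alpha d)\le f(x)-\eta\alpha\,d^THd. \tag{15}$$

Until $p$ points are stored, only a fixed number of backtracks is allowed, and failure results in a null step.

**Corollary 4.6.** *Run AGS with safeguarded updates, $p=2n$ and $\bar p=\lceil n/10\rceil$, keeping its other parameters fixed. For every $\kappa>1$ there are $c>0$ and $C^\infty$ objectives with condition number at most $\kappa$ such that the following holds with high probability. Started at the origin, AGS takes only null steps until its sample set is full, and its first positive steplength is at most $\exp(-c\sqrt n)$.*

*Proof.* Choose $\tau_0$ so small that the Hessian bounds $l,L$ of $f_1$ satisfy $L\le\kappa l$. With $\epsilon$ the initial radius, take

$$f(x):=\epsilon^2f_1(x/\epsilon)+\sqrt n\,e^Tx.$$

The linear term does not affect the pairs. We have $f(0)-\min f\le n/(2l)$, and every possible $g$ at the origin satisfies $\|g-\sqrt n\,e\|\le L\epsilon$.

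Consider the at most twenty sample sets that arise, up to the first full one, if the iterate and radius stay fixed. Each consists of between $n/10$ and $2n$ independent points. With high probability, (9) holds for all of them, with $h:=e^TPe\ge\exp(c\sqrt n)$ for some $c>0$. Then

$$e^TPg\ge h(\sqrt n-L\epsilon n^{1/3})\ge h\sqrt n/2.$$

By (7), $d^THd=g^TWg\ge h^2n/(4\bar\mu)$. Since $\|d\|\ge g^TWg/\|g\|$, the radius is not reduced. Moreover, (15) forces $\alpha\le2\bar\mu/(\eta lh^2)$. For large $n$, each incomplete line search therefore fails, and the first complete one returns $\alpha\le\exp(-c\sqrt n)$. ∎

On these nearly quadratic problems, the first move costs at least $2n$ gradients and $\Omega(\sqrt n)$ backtracks.

## 5. Updates without safeguards

### 5.1 Smooth strongly convex functions

When no pair is skipped, $w$ depends smoothly on $u$. Concentration on the sphere then removes the term of order $n^{-1/2}$ found in Lemma 3.1.

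**Theorem 5.1.** *Suppose that $f\in C^2$ and $0\prec lI\preceq\nabla^2f\preceq LI$, and let $\kappa:=L/l$. The unsafeguarded update satisfies*

$$\mathbb E\operatorname{cond}(H_m)\le(\mu+mL)\Bigl(\frac n\mu+\frac ml\Bigr)\exp\Bigl(\frac{2\kappa^2m}{n}\Bigr).$$

*If $\kappa\le6/5$, then $\mathbb E\operatorname{cond}(H_m)\le n(\mu+mL)(1/\mu+9/l)$ for every $m$.*

*Proof.* Every pair is accepted, and Lemma 2.1 applies with $b_1=1/l$ and $b_2=L$. Condition on $r$, and put

$$\vartheta:=\frac{\kappa-1}{\kappa+1},\qquad k:=\frac{\vartheta}{1-\vartheta}=\frac{\kappa-1}2,\qquad g(u):=\frac{2y(ru)}{(L+l)r}-u.$$

The map $g$ is $\vartheta$-Lipschitz on $\mathbb R^n$ and vanishes at zero. On the unit sphere, $\|g\|\le\vartheta$ and

$$w=\frac{g-(u^Tg)u}{1+u^Tg},\qquad\|w\|\le k.$$

Along a unit tangent vector $\dot u$, the numerator has derivative

$$(I-uu^T)\dot g-(\dot u^Tg)u-(u^Tg)\dot u,$$

of norm at most $2\vartheta$. The derivative of the denominator is also at most $2\vartheta$ in absolute value. Hence $\|\dot w\|\le2k+2k^2$.

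The Poincaré inequality on the unit sphere [9] states that $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/(n-1)$ for $F\in C^1$, with $\nabla$ the tangential gradient. Apply it to $F=w^Tv$ for a unit vector $v$. Since $\mathbb E\xi=0$,

$$|\mathbb E[\xi\,w^Tv]|\le\frac{2k+2k^2}{\sqrt{n(n-1)}}\le\frac{3(k+k^2)}{n}.$$

By (3a), $\|Vv\|^2=1-\xi^2+\xi^2\|w\|^2-2\xi w^Tv$. Therefore

$$\mathbb E\|Vv\|^2\le1+\frac{7k^2+6k-1}{n}\le1+\frac{2\kappa^2-3}{n}.$$

Both claims follow from (6). For the second, note that $2\kappa^2-3\le-1/9$ when $\kappa\le6/5$. ∎

For $\tau_0\le1/50$, the function $f_1$ has condition number below $6/5$. Theorems 4.1 and 5.1 then apply to the same function and the same sample, and only the safeguard differs.

For larger condition numbers, the order $m/n$ in Theorem 5.1 is attained. This separates gradient differences from exact Hessian-vector products, for which the updates converge [6].

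**Theorem 5.2.** *Let $f_1$ be given by (14) with any fixed $a>0$ and $\tau_0>1$. If $m/(n\log n)\to\infty$, then with high probability the unsafeguarded update satisfies*

$$\log\operatorname{cond}(H_m)\ge(\tau_0^2-1-o(1))\,m/n.$$

*Proof.* Define $Q(v):=\|v\|^2+n\tau_0^2(e^Tv)^2$. We claim that, uniformly over $v$ with $Q(v)=1$,

$$\mathbb E\log Q(V^Tv)=\frac{\tau_0^2-1+o(1)}n,\qquad\mathbb E\log^2Q(V^Tv)=O(1/n). \tag{16}$$

Put $X:=\sqrt n\,u^Tv$, $Y:=\sqrt n\,t$ and $k:=\sqrt n\,\tau_0e^Tv$, so that $\|v\|^2+k^2=1$. Each moment of $(X,Y)$ is bounded uniformly in $n$ and $v$, and moments of odd total degree vanish. Also,

$$\mathbb EX^2=\|v\|^2,\quad\mathbb EY^2=1,\quad\mathbb EXY=\frac{k}{\tau_0\sqrt n},\quad\mathbb EX^2Y^2=\|v\|^2+O(1/n). \tag{17}$$

Let $\mathcal E$ be the event that $s\in T_n$ and $|X|\le n^{1/6}$. Its complement has probability $O(\exp(-n^{1/3}/2))$. The vector $w$ is bounded, by the preceding proof. Hence (3b) gives

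$$|\log Q(V^Tv)|\le O(\log n)-\log\bigl(1-(u^Tv)^2/\|v\|^2\bigr).$$

By the density bound, the right side has fourth moment $O(\sqrt n)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes less than any power of $1/n$ to (16). The same is true of its contribution to each moment of $(X,Y)$.

On $\mathcal E$ we have $y=a(s+\tau_0e)$ and $V^Tv=v-hu$, where

$$\sqrt n\,h=\frac{X+k/r}{1+\tau_0Y/(r\sqrt n)}=(X+k)\Bigl(1-\frac{\tau_0Y}{\sqrt n}\Bigr)+O(n^{-2/3}\Pi).$$

Here $\Pi$ denotes a fixed polynomial in $|X|$ and $|Y|$, which may change between lines. The increment $\Delta:=Q(V^Tv)-1$ equals

$$-2h\bigl(X/\sqrt n+\tau_0kY\bigr)+h^2(1+\tau_0^2Y^2).$$

It is $O(n^{-1/6})$ on $\mathcal E$, and

$$\Delta=-\frac{2\tau_0kY(X+k)}{\sqrt n}+\frac{-2X(X+k)+2\tau_0^2kY^2(X+k)+(X+k)^2(1+\tau_0^2Y^2)}{n}+O(n^{-7/6}\Pi).$$

Using (17), we obtain

$$n\,\mathbb E[\Delta;\mathcal E]=\tau_0^2-1+2\tau_0^2k^2+o(1),\qquad n\,\mathbb E[\Delta^2;\mathcal E]=4\tau_0^2k^2+o(1),$$

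and $\mathbb E[|\Delta|^3;\mathcal E]=O(n^{-3/2})$. The terms in $k$ cancel in the expectation of $\log(1+\Delta)=\Delta-\Delta^2/2+O(|\Delta|^3)$. This proves (16).

Now let $v_j:=V_j^Tv_{j-1}$ with $\|v_0\|=1$. By (16), $\log Q(v_m)-\log Q(v_0)$ is the sum of a drift $(\tau_0^2-1+o(1))m/n$ and a martingale of variance $O(m/n)$. Moreover, $\log Q(v)$ and $\log\|v\|^2$ differ by $O(\log n)$. Chebyshev's inequality and (5) finish the proof. ∎

### 5.2 A non-smooth test problem

Without smoothness, unsafeguarded updates can grow much faster than Theorem 3.2 allows for safeguarded ones.

**Theorem 5.3.** *Let $f(x)=\max_ix_i^2$ (problem MAXQ), with base point $0$, and let $n/10\le m\le2n$. With high probability, the unsafeguarded update satisfies $\log\operatorname{cond}(H_m)\ge m/(6\log n)$.*

*Proof.* The matrix $V$ depends only on the direction of $s$, so we may replace $s$ by a standard Gaussian vector $G$. Let $i$ maximize $|G_i|$. Then $V=I-e_iG^T/G_i$, where $e_i$ is the $i$th coordinate vector.

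Apply $m$ independent such matrices in succession to $(1,\dots,1)^T/\sqrt n$. All coordinates stay non-zero almost surely. At a given step, let $v$ be the normalized current vector, and let $v^{(k)}$ be $v$ with its $k$th coordinate set to zero. The variables $X:=G^Tv$ at the different steps are independent standard normals.

At each step, the conditions

$$1\le G_i^2\le5\log n,\qquad X^2\le5\log n,\qquad n^{-3}\le\frac{|G^Tv^{(k)}|}{\|v^{(k)}\|}\le n\ \text{ for all }k$$

fail with probability $O(n^{-3/2})$. We may therefore assume that they hold at every step.

Multiplication by $V$ replaces coordinate $i$ by $-G^Tv^{(i)}/G_i$ and leaves the others unchanged. The ratio of the new coordinate's modulus to $\|v^{(i)}\|$ lies in $[n^{-4},n]$. Thus every normalized vector in the sequence has $\max_kv_k^2\le1-n^{-9}$. Consequently $\|Vv\|^2\ge1-v_i^2\ge n^{-9}$ at every step.

The index $i$ is uniform and independent of $v$, so $\mathbb P(|v_i|>n^{-1/4})\le n^{-1/2}$. With high probability, this event occurs at no more than $mn^{-1/3}$ steps. At every other step,

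$$\|Vv\|^2=1-\frac{2v_iX}{G_i}+\frac{X^2}{G_i^2}\ge1+\frac{X^2}{5\log n}-O\bigl(n^{-1/4}\sqrt{\log n}\bigr).$$

The logarithm of the squared norm of the product is therefore at least

$$\sum_{j=1}^m\log\Bigl(1+\frac{X_j^2}{5\log n}\Bigr)-o\Bigl(\frac m{\log n}\Bigr).$$

By $\log(1+c)\ge c-c^2/2$ for $c\ge0$ and the law of large numbers, this is at least $(\frac15-o(1))m/\log n$ with high probability. Apply (5) with $b_1=n/2$ and $b_2=2$. ∎

## 6. Conclusion

For independent uniform samples, fixed safeguard constants and $m\gg\sqrt n\log n$, the exponent in the condition number bound of [4] can be reduced by a factor of order $\sqrt n$. We have determined the optimal leading constant as $n\to\infty$, both with and without convexity. On smooth strongly convex functions with fixed Hessian bounds, growth at this rate is caused by the skipping of pairs. A test that is harmless for each pair can bias the accepted sample as a whole.

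Our upper bounds do not cover iterations of AGS that reuse points drawn about earlier iterates, since the current iterate then depends on those points. Our lower bounds concern the matrices at one base point and the first move of AGS, and do not bound its total number of iterations. Both extensions remain open.
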